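# Separating Distant Pairs: the growth threshold for local dimension reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Local dimension reduction preserves short distances in a Euclidean point set, in a dimension that does not depend on the number of points. To give an embedding, it must also keep distant points out of each neighborhood. Bartal, Recht and Schulman achieved this for sets of bounded doubling dimension under a weak growth rate condition. We determine how far that condition can be relaxed.

Let $\Delta_k(x)$ be the radius of the $k$-point neighborhood of $x$. Suppose that the ball of radius $R\Delta_k(x)$ around $x$ has at most $k^{\psi(R)}$ points, where $\psi\ge 1$ is nondecreasing. The earlier result corresponds to $\psi(R)=R^\gamma$ with $\gamma<0.2$. For fixed $k\geq 2$ we prove that bounded dimension suffices to separate the distant pairs of all such Euclidean sets of bounded doubling dimension if and only if $\log\psi(R)$ is bounded by a polynomial in $R$. The condition can thus be weakened by one exponential, and no further.

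Without a growth condition, for $n$ points, $2\le k\le\sqrt n$ and a sufficiently large constant doubling dimension, the worst-case dimension for constant separation lies between $\Omega(\sqrt{\log\log\log n})$ and $O(\log\log\log n)$.

Our example also gives a compact doubling subset of Hilbert space with no David–Semmes regular map into any $\mathbb R^D$. This strengthens the recent negative answer to the Lang–Plaut problem.

## 1 Introduction

The Johnson–Lindenstrauss lemma [7] nearly preserves all distances among $n$ Euclidean points in $O(\epsilon^{-2}\log n)$ dimensions. Bartal, Recht and Schulman [3] showed that $O(\epsilon^{-2}\log k)$ dimensions suffice for the distances in a core of each $k$-point neighborhood. Their map is an immersion, so distant points may collide. For an application such as nearest neighbor search one needs a second component that keeps such points apart. This paper studies the cost of that component.

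### 1.1 The Growth Threshold

Let $\Delta_k(x)$ be the least radius of a ball around $x$ containing $k$ points, and let $\Delta_k(x,y)=\max\{\Delta_k(x),\Delta_k(y)\}$. A nonexpansive map $f$ has *$k$-separation* $\sigma$ if

$$\|f(x)-f(y)\|\ge\sigma\Delta_k(x,y)\quad\text{whenever}\quad\|x-y\|\ge\tfrac12\Delta_k(x,y).$$

This is a weak demand, since a pair may be contracted all the way down to the local scale.

Theorem 2 of [3] gives separation $\Omega(\theta\sqrt\epsilon/\log^{1+\theta}k)$ using $O(\dim(X)/\theta)$ extra coordinates, where $\dim(X)$ is the doubling dimension. It assumes the weak growth rate condition of [1]: $|B(x,r_2)|\le|B(x,r_1)|^{(r_2/r_1)^\gamma}$ with $\gamma<0.2$.

We use only the case $r_1=\Delta_k(x)$ of such a condition. Say that $X$ has *growth $\psi$ at $k$* if

$$|B(x,R\Delta_k(x))|\le k^{\psi(R)}\qquad\text{for all }x\in X,\ R\ge1.$$

Apart from ties among distances, the weak growth rate condition gives $\psi(R)=R^\gamma$.

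Our main result (Theorem 4) locates the threshold for Euclidean sets of bounded doubling dimension. If $\psi(R)\le2^{(2R)^\gamma}$ for some $\gamma\ge1$, then constant separation is possible in dimension $O(\gamma+\log\log\log k)$. If the nondecreasing function $\psi$ satisfies no such bound, then no fixed dimension gives any fixed separation, even for $k=2$. In particular, bounded doubling dimension alone is not enough to turn the immersion of [3] into an embedding.

The lower bounds of Schechtman and Shraibman [15] and of Jain and Tu [6] concern the accuracy with which distances between neighbors can be kept. Ours holds even if no distance has to be approximated.

### 1.2 Regular Maps

Separation is governed by the *multiplicity* of a map: how many $h$-separated points it can send into a set of diameter $h$. On doubling spaces, the Lipschitz maps of finite multiplicity are the regular maps of David and Semmes [4]. They include all bi-Lipschitz embeddings, but they need not be injective.

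Lang and Plaut [10] asked whether every doubling subset of Hilbert space has a bi-Lipschitz embedding into some $\mathbb R^D$. The negative answer of OpenAI [14] is the closest earlier work to our lower bound. It displaces horizontal and vertical strips of a plane in many orthogonal directions. An extremal argument shows that a Lipschitz map moves each strip almost rigidly, and so nearly collapses some pair of crossing strips. We take this mechanism from [14].

That argument collapses one pair and, being based on compactness, gives no rate. We need arbitrarily many points to collapse together, and the threshold depends on the size of the example. We therefore draw the displacements from a tree, taper the strips at their ends, and replace the lexicographic extremum of [14] by a convex potential.

In the other direction, every $n$-point Euclidean set of bounded doubling dimension has a nonexpansive map of multiplicity $(\log\log n)^{O(1)}$ into bounded dimension (Theorem 2). The general embedding of [2] gives only $(\log n)^{O(1)}$. Following Nash [13], we add wrinkles in a normal direction, sized by the amount by which the current map is short. Ryoo [16] also uses normal perturbations of doubling Hilbert subsets, to embed their snowflakes. Our main new step is a flattening device that restores a normal direction without increasing the Lipschitz constant.

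Two quantitative questions remain open. With no growth condition, our bounds on the separation in dimension $D$ are $(\log\log n)^{-O(1/D)}$ and $(\log\log n)^{-\Omega(1/D^2)}$ (Theorem 3), and these exponents do not match. Also, the constants in our upper bounds depend on $\dim(X)$, and we do not recover the linear dependence of [3].

### 1.3 Structure of the Paper

Section 2 collects tools. Section 3 proves the lower bound, and Section 4 constructs maps of small multiplicity. Section 5 derives the separation bounds and the threshold. Two analyses are deferred to the appendices.

## 2 Preliminaries

Logarithms are to base 2, and iterated logarithms are taken to be at least 1. Balls $B(x,r)$ are closed and are taken in the set under discussion. A set is *$h$-separated* if its distances are at least $h$. An *$h$-net* is a maximal subset with distances greater than $h$. The *stretch* of a pair under $f$ is $\|f(x)-f(y)\|/\|x-y\|$.

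If $\dim(X)\le d$, then an $h$-separated subset of diameter at most $r\ge h$ has at most $(4r/h)^d$ points. Subsets of $X$ have doubling dimension at most $2d$. For $2\le k\le|X|$ the function $\Delta_k$ is positive and 1-Lipschitz.

**Definition 1.** Let $\rho$ be a positive 1-Lipschitz function on $X$, and put $\rho(x,y)=\max\{\rho(x),\rho(y)\}$. A map $f$ has *separation $\sigma$ relative to $\rho$* if $\|f(x)-f(y)\|\ge\sigma\rho(x,y)$ whenever $\|x-y\|\ge\rho(x,y)/2$.

**Definition 2.** A map $F$ has *multiplicity at most $M$* if, for every $h>0$, each $h$-separated set $E$ with $\operatorname{diam}F(E)\le h$ has at most $M$ points.

We use two known theorems.

- **Kirszbraun [8].** A Lipschitz map from a subset of a Hilbert space to a Hilbert space extends to the whole space with the same constant.
- **Abraham, Bartal and Neiman [2].** Every $n$-point metric space $X$ embeds in Euclidean space of dimension $O(\dim(X))$ with distortion $O(\log^2n)$.

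The next two lemmas are standard.

**Lemma 3 (Covering).** *Let $X$ be finite, let $\rho$ be positive and 1-Lipschitz, and put $r_c=\rho(c)/100$. There is a set of centers $c$, with $\|c-c'\|>\min\{r_c,r_{c'}\}$ for $c\ne c'$, whose balls $B(c,r_c)$ cover $X$. The centers split into $2^{O(\dim X)}$ classes, in each of which the balls $B(c,4r_c)$ are disjoint.*

*Proof.* A maximal set with the stated spacing gives a cover. If two balls $B(c,4r_c)$ meet, their radii are within a factor 2. By the packing bound, each meets $2^{O(\dim X)}$ others. Color greedily. □

**Lemma 4 (Gluing).** *Let $f:X\to\mathbb R^a$, let the balls $B(c,4r_c)$ be disjoint, and let $g_c:B(c,4r_c)\to\mathbb R^a$ satisfy $\|g_c-f\|\le\epsilon r_c$. Put*

$$f'=f+\sum_c\chi_c\cdot(g_c-f),\qquad\chi_c(x)=\min\{1,(3-\|x-c\|/r_c)_+\}.$$

*Then $f'=g_c$ on $B(c,2r_c)$. For a pair inside one ball $B(c,4r_c)$, the stretch under $f'$ is at most $\epsilon$ plus the larger of its stretches under $f$ and $g_c$. For any other pair, the stretch increases by at most $2\epsilon$.*

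*Proof.* Inside one ball, $f'(x)-f'(y)$ is a convex combination of the increments of $f$ and $g_c$, plus $(\chi_c(x)-\chi_c(y))(g_c-f)(y)$. For any other pair, $\chi_c(x)\ne0$ implies $\|x-y\|\ge r_c$. □

## 3 A Lower Bound on Separation

All constants in this section are absolute.

**Theorem 1.** *There are constants $C,m_0$ with the following property. For all integers $D\ge1$ and $k\ge2$, every even $m\ge m_0$ and every $R\ge1$, there is a finite Euclidean set $X$ such that:*

a. *$\dim(X)\le C$ and $\log\log(|X|/k)\le2^{CDm}$.*

b. *$|B(x,R\Delta_k(x))|=k$ for all $x\in X$.*

c. *Every nonexpansive $f:X\to\mathbb R^D$ has $k$-separation at most $CR\,2^{-m/(2D)}$.*

We use the parameters

$$h=2^{-m},\quad N=2^{4Dm},\quad H=2N^{14},\quad\Lambda=NH,$$
$$A=8^\Lambda,\quad\omega=A^{-2},\quad s=A^{-3},\quad T=2A^{14}.$$

### 3.1 The Tree of Displacements

Let $Y$ be the set of the $N$ words of length $m$ over an alphabet of size $2^{4D}$. Identify a word with the vector $y=\sum_{i=1}^m2^{1-i}e_{y_1\dots y_i}$, where the vectors $e$ indexed by prefixes are orthonormal. All these vectors have the same norm, which lies in $[1,1.2]$. Words that first differ in position $i$ are at distance $\Theta(2^{-i})$, and $Y$ is $2h$-separated.

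Call a nonempty $K\subseteq Y$ *binary* if each prefix has at most two one-letter continuations among the words of $K$. Binary sets have doubling dimension $O(1)$.

**Lemma 5.** *If $c:Y\to\mathbb R^D$ satisfies $\|c(y)\|\le2$ for all $y$, then there is a binary $K$ with $|K|\ge2^{m/2}$ and $\operatorname{diam}c(K)\le2h$.*

*Proof.* Put $q=4D$. Every nonempty set $U$ of words contains a binary set of size at least $|U|^{1/q}$. To see this, induct on the length of the words. Split $U$ by first letter and keep the two largest parts, of sizes $a\ge b$. The binomial theorem gives

$$(a^{1/q}+b^{1/q})^q\ge a+(2^q-1)b\ge|U|.$$

The ball of radius 2 is covered by $(5/h)^D\le2^{2Dm}$ balls of radius $h$. One of them contains $c(U)$ for a set $U$ of size at least $2^{2Dm}$, and $|U|^{1/q}\geq 2^{m/2}$. □

### 3.2 The Crossing Gadget

For an interval $I$, let $\tau_I$ equal 1 on the middle third of $I$ and decrease linearly to $\omega$ at both endpoints.

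For each $L\in\{2^\Lambda,2^{\Lambda+1},\dots,4^\Lambda\}$ choose an interval $I_L\subseteq[1,A-1]$ of length $3L$. In its middle third choose an interval $I'_L$ of length $h^2L$. In $I'_L$ choose, for every binary $K$, an interval $I_{L,K}$ of length $3W$, where $W=8^{-N}L$. All endpoints are integers. The intervals $I_L$ are at mutual distance at least 1, and so are the intervals $I_{L,K}$. There is room for this because $4W2^N\le h^2L$.

A *piece* $p$ is the graph of a displacement $w_p$ over a rectangle in the plane of points $z=(z_1,z_2)$. Let $e_0$ be a new unit vector, and let $y(0),y(1),\dots$ run through $Y$ periodically. There are three kinds of pieces.

- The **base** is the whole plane, with $w_p=0$.
- The **row** $(L,i)$, for $0\le i<H/2$, lies over $I_L\times[2i+1,2i+2]$ and has $w_p=\tau_{I_L}(z_1)\,y(i)+\omega e_0$.
- The **column** $(L,K,y)$, for $y\in K$, lies over $I_{L,K}\times[1,H+1]$ and has $w_p=\tau_{I_{L,K}}(z_1)\,y$.

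Repeat the rows and columns with period $A$ in both directions, and let $\mathcal G$ be the union of all pieces. All displacements have norm at most 2.

Put $r_j=A^{-4j}$ and $\delta_j=hr_j$. With the $w_j$ in mutually orthogonal spaces, define

$$Z=\{(z,w_1,\dots,w_T):\ z\in[0,s]^2,\ (z,w_j)\in r_j\mathcal G\ \text{ for all }j\}.$$

This set is compact and has diameter at most 1. Appendix A shows that $\dim(Z)=O(1)$.

### 3.3 Forcing Collisions

**Proposition 6.** *For every nonexpansive $f:Z\to\mathbb R^D$ there are $j\le T$ and a $2\delta_j$-separated set of $2^{m/2}$ points of $Z$ whose image has diameter $O(\delta_j)$.*

**Analysis Overview.** A potential measures how much $f$ stretches a small square. At some level, no displacement raises it appreciably. The image of a row is then almost a translate of the image of the base, and so is most of the image of a column. Rows meet columns, so on one horizontal band the translation vector depends only on the label $y$. Lemma 5 selects many labels with almost equal vectors, and the gadget has their columns over a common point.

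*Proof.* **Choosing a level.** A *cell of level $j$* consists of a grid square $Q\subseteq[0,s]^2$ of side $sr_j$ and, for each $i\le j$, a piece of $r_i\mathcal G$ lying over $Q$. It is parametrized by the affine map

$$\pi(z)=(z,w_1(z),\dots,w_j(z),0,\dots,0)\in Z.$$

Let $\vartheta=\sum_i\|\partial_1w_i\|^2$. Let $u$ and $v$ be the averages over $Q$ of $\partial_1(f\circ\pi)$ and $\partial_2(f\circ\pi)$. Then $\|u\|^2\le1+\vartheta$ and $\|v\|\le1$. The potential of the cell is

$$\|u\|^2-2\vartheta+\Theta(\|v\|^2),\qquad\text{where }\Theta(b)=4^{\Lambda(b-2)}.$$

It is at most $2-\vartheta$, and it is convex in $(u,v)$.

Let $\Phi_j$ be the largest potential at level $j$. Subdividing a cell, with the base as the new piece, shows by convexity that $0\le\Phi_0\le\dots\le\Phi_T\le2$. Fix $j\ge1$ with $\Phi_j\le\Phi_{j-1}+2/T$. Fix a cell of level $j-1$ that attains $\Phi_{j-1}$. From now on $\pi,u,v,\vartheta$ refer to this cell. Note that $\vartheta\le2$, and put $\kappa=\Theta(\|v\|^2)$.

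Divide all lengths by $r_j$. Since $sr_{j-1}=Ar_j$, the cell lies over one period square $[0,A]^2$ of $\mathcal G$. For a piece $p$ over this square, define its *offset*

$$o_p(z)=f(\pi(z)+w_p(z))-f(\pi(z)).$$

It is $O(1)$-Lipschitz and satisfies $\|o_p\|\le\|w_p\|$.

Each grid square $Q$ of side $s$ under $p$ gives a cell of level $j$. Write $u_{p,Q},v_{p,Q}$ for its averages, and $u_Q,v_Q$ when $p$ is the base. By the choice of $j$,

$$\|u_{p,Q}\|^2+\Theta(\|v_{p,Q}\|^2)\le\|u\|^2+\kappa+2\|\partial_1w_p\|^2+A^{-14}.\tag{1}$$

**The base.** Average (1) over the $A^8$ squares of the base. Since $\Theta$ is convex and $\Theta'\ge A^{-2}$ on $[0,\infty)$,

$$\operatorname{avg}\|u_Q-u\|^2+A^{-2}\operatorname{avg}\|v_Q-v\|^2\le A^{-14}.$$

Hence every square satisfies

$$\|u_Q-u\|\le\omega,\qquad\|v_Q-v\|\le\omega.\tag{2}$$

The averages of $o_p$ on the right and left sides of $Q$ differ by $s(u_{p,Q}-u_Q)$. So along a horizontal run of squares, $o_p$ oscillates by at most $s\sum\|u_{p,Q}-u_Q\|+O(s)$. The same holds vertically, with $v$ in place of $u$.

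Let $p$ be a row or a column, of width $3L'$. Its offset is $O(\omega)$ on its left and right sides. By (2), the mean of $u_{p,Q}$ over its squares is therefore $u+O(\omega)$. Also $\|\partial_1w_p\|=O(1/L')$ and $\omega\le L'^{-2}$. Averaging (1) over these squares gives

$$\operatorname{avg}\|u_{p,Q}-u\|^2+\operatorname{avg}\Theta(\|v_{p,Q}\|^2)\le\kappa+O(L'^{-2}).\tag{3}$$

Since $\kappa^{-1/2}\in[2^\Lambda,4^\Lambda]$, one of our values $L$ satisfies $L\le\kappa^{-1/2}<2L$. We use only the pieces with this $L$.

**The rows.** By (2) and (3), row $i$ has a full horizontal line of squares with $s\sum\|u_{p,Q}-u_Q\|^2=O(1/L)$. Let $t_i$ be the height of its middle. The interval $I'_L$ has length $h^2L$, so Cauchy–Schwarz gives a vector $c_i$ with

$$\|o_p(z_1,t_i)-c_i\|=O(h)\qquad\text{for all }z_1\in I'_L.\tag{4}$$

**The columns.** For a column, the right side of (3) is $O(W^{-2})=O(64^N)\kappa$. Jensen's inequality yields

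$$\operatorname{avg}\|v_{p,Q}\|^2\le\|v\|^2+O(N/\Lambda)=\|v\|^2+O(1/H).$$

The column has height $H$ and $\|o_p\|\le2$, so the mean of $v_{p,Q}$ is $v+O(1/H)$. Together with (2), this gives $\operatorname{avg}\|v_{p,Q}-v_Q\|^2=O(1/H)$.

Fix a binary $K$ and sum over its at most $N$ columns. Some vertical line of squares over the middle third of $I_{L,K}$ then satisfies

$$\sum_{y\in K}s\sum_Q\|v_{(L,K,y),Q}-v_Q\|^2=O(N).\tag{5}$$

Let $\xi_K$ be the abscissa of its middle, and put $o_{K,y}(t)=o_{(L,K,y)}(\xi_K,t)$.

Call a subinterval of $[1,H+1]$ with integer endpoints *bad for $K$* if some $o_{K,y}$ oscillates by more than $h$ on it. A bad interval of length $l$ contributes at least $h^2/(4l)$ to (5). Since $h^{-2}\le N$, at most $O(N^2l)$ non-overlapping intervals of length $l$ are bad for $K$.

**The crossings.** Suppose $y(i)=y\in K$. Over the point $(\xi_K,t_i)$, the displacements of row $i$ and of column $(L,K,y)$ differ by $\omega e_0$. So (4) gives

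$$\|o_{K,y}(t_i)-c_i\|=O(h).\tag{6}$$

Split $[1,H+1]$ into *windows* of length $2N$. Each window contains one row with each label. Group the windows into $N^9$ *blocks* of $N^4$ consecutive windows.

Only $N\cdot O(N^7)$ blocks are bad for some singleton $\{y\}$. For $m_0$ large we may fix a block that is bad for none. Let $c(y)$ be the value of $o_{\{y\},y}$ at the bottom of this block. By (6), $\|c_i-c(y(i))\|=O(h)$ for every row $i$ in the block.

Let $K$ be given by Lemma 5 for this map $c$. Only $O(N^3)$ windows are bad for $K$, so some window of the block is not. Take a height $t$ in that window. Applying (6) to the rows of the window gives $\|o_{K,y}(t)-c(y)\|=O(h)$ for all $y\in K$.

The points $\pi(\xi_K,t)+y$, for $y\in K$, are $2h$-separated, and their image has diameter $O(h)$. Undoing the scaling proves the proposition. □

### 3.4 From Collisions to Separation

*Proof of Theorem 1.* For each $j\le T$, take a $(\delta_j/2)$-net of $Z$ and lift it to height $\delta_j$ in a new direction. Replace each lifted point by a *cluster* of $k$ equally spaced points on a segment of length $\delta_j/(4R)$, which starts at that point and runs in a second new direction. Let $X\subseteq Z\times\mathbb R^2$ be the union of all clusters.

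Then $\dim(X)=O(1)$. There are at most $T\delta_T^{-O(1)}$ clusters, so $\log\log(|X|/k)=O(\Lambda)=2^{O(Dm)}$. This proves (a).

A cluster of level $j$ is at distance at least $\delta_j/2$ from all other clusters. Its points therefore satisfy $\delta_j/(8R)\le\Delta_k\le\delta_j/(4R)$, which gives (b).

Let $f$ be nonexpansive with $k$-separation $\sigma>0$. The endpoints of a cluster show that $\sigma\le1$. Extend $f$ to $Z\times\mathbb R^2$ by Kirszbraun's theorem, and apply Proposition 6 on $Z\times\{0\}$. The resulting $2^{m/2}$ points have distinct nearest points in the net of level $j$. Lift these net points. Their images are $\sigma\delta_j/(8R)$-separated and lie in a ball of radius $O(\delta_j)$. Comparing volumes gives $2^{m/2}\le(O(R/\sigma))^D$, which is (c). □

**Corollary 7.** *Some compact doubling subset of $\ell_2$ has no Lipschitz map of finite multiplicity into any $\mathbb R^D$.*

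*Proof.* For $i\ge m_0$, let $Z_i$ be the set $Z$ built with $D=i$ and $m=2i$. Fix a unit vector $e$, and place a copy of $Z_i$, scaled by $2^{-i}/100$, within distance $2^{-i}/100$ of $2^{-i}e$. Add the origin. The union is compact. It is doubling, because a ball of radius $r$ meets $O(1)$ copies that are not contained in $B(0,r/2)$.

Let $F$ be a $\beta$-Lipschitz map from this set into $\mathbb R^D$, with $\beta\ge1$. For $i\ge D$, Proposition 6 gives $2^i$ points that are $\delta$-separated and whose image has diameter $O(\beta\delta)$, for some $\delta>0$. This image splits into $O(\beta)^D$ sets of diameter $\delta$. So the multiplicity of $F$ is at least $2^i/O(\beta)^D$ for all large $i$. □

## 4 Maps of Small Multiplicity

From now on $d\ge1$ is an integer, and constants may depend on $d$ unless stated otherwise.

**Theorem 2.** *Every Euclidean set $X$ with $|X|\le n$ and $\dim(X)\le d$ has a nonexpansive map into $\mathbb R^{O(1)}$ of multiplicity $(\log\log n)^{O(1)}$.*

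We may assume that $n$ is large. Put

$$a=2d,\qquad\eta=(\log n)^{-2},\qquad P=\eta^{-(2d+7)}.$$

Our maps consist of boundedly many *blocks*, each with values in $\mathbb R^a$.

### 4.1 The Flattening Device

The proof of the next lemma combines the barycentric transport problem of [5] with Minty's correspondence between monotone and nonexpansive maps [12].

**Lemma 8.** *For $y_1,\dots,y_m\in\mathbb R^a$ and $\epsilon>0$, there are a nonexpansive $\Gamma:\mathbb R^a\to\mathbb R^a$ and unit vectors $e_i$ such that $\|\Gamma(y_i)-y_i\|\le\epsilon$ and*

$$|\langle\Gamma(y)-\Gamma(y_i),e_i\rangle|\le O(m^{1/a}/\epsilon)\,\|y-y_i\|^2\qquad\text{for all }y\in\mathbb R^a.$$

*Proof.* Let $\mu$ be the uniform probability measure on the ball of radius $\epsilon$ about 0. Consider the decompositions $\mu=\frac1m\sum_i\mu_i$ into probability measures, and let $b_i$ be the mean of $\mu_i$. By weak compactness, some decomposition minimizes $\sum_i\|y_i-b_i\|^2$. Put $z_i=y_i-b_i$, and let $K_i$ be the convex hull of the support of $\mu_i$.

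Exchange a small mass between $\mu_i$ near a point $p$ of its support and $\mu_j$ near a point $p'$ of its support. By minimality,

$$\langle z_i-z_j,p-p'\rangle\ge0.$$

This extends to all $p\in K_i$ and $p'\in K_j$. Hence the map $z_i+p\mapsto z_i-p$, for $p\in K_i$, is well defined and nonexpansive. Extend it to a nonexpansive map $J$ on $\mathbb R^a$, and put $\Gamma=(\mathrm{id}+J)/2$.

Then $\Gamma$ is nonexpansive, and $\langle\Gamma(y)-\Gamma(y'),y-y'\rangle\ge0$ for all $y,y'$. It equals $z_i$ on $z_i+K_i$. In particular $\Gamma(y_i)=z_i$, which is within $\epsilon$ of $y_i$.

Let $p$ have law $\mu_i$. Since $\mu_i\le m\mu$, with probability at least $1/2$ we have $\|p-b_i\|\ge\epsilon(2m)^{-1/a}$. So some coordinate of $p-b_i$ has mean absolute value $\Omega(\epsilon m^{-1/a})$. Let $\zeta$ be the sign of that coordinate, and put $v=\frac12\mathbb E[\zeta(p-b_i)]$. Then $\|v\|=\Omega(\epsilon m^{-1/a})$, and

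$$b_i\pm v=\mathbb E\big[(1\pm\tfrac12(\zeta-\mathbb E\zeta))\,p\big]\in K_i.$$

Thus $\Gamma(y_i\pm v)=z_i$. Monotonicity for the pairs $y$ and $y_i\pm v$ gives

$$|\langle\Gamma(y)-z_i,v\rangle|\le\langle\Gamma(y)-z_i,y-y_i\rangle\le\|y-y_i\|^2.$$

Take $e_i=v/\|v\|$. □

**Lemma 9.** *Let $S\subseteq X$ have diameter at most $8r$, and put $r'=\eta^{2d+5}r$. For every nonexpansive $f:S\to\mathbb R^a$ there is a nonexpansive $g$ with $\|g-f\|=O(\eta r)$ on $S$ and the following property. For each $x_0\in S$ there are a linear map $A$ with $\|A\|\le1$ and a unit vector $e$ orthogonal to its range, such that $g-A$ is $O(\eta)$-Lipschitz on $B(x_0,4r')$.*

*Proof.* Take $r=1$, and extend $f$ to the ambient space. Let $\Pi$ be the orthogonal projection onto the span of an $\eta$-net of $S$. This span has dimension $O(\eta^{-d})$. Let $\xi$ be a standard Gaussian vector in it.

Put $\delta=\eta^{2d+4}$, and let $x_1,\dots,x_m$ be a $\delta$-net of $S$. Then $m^{1/a}=O(\delta^{-1/2})$. Apply Lemma 8 to the points $y_i=f(\Pi x_i)$ with $\epsilon=\eta$, and define the nonexpansive map

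$$g(x)=\mathbb E\,\Gamma(f(\Pi x+\delta\xi)).$$

Let $x_0\in S$, and choose $x_i$ within $\delta$ of it. The random point $y=f(\Pi x_0+\delta\xi)$ satisfies $\|y-y_i\|\le\delta(1+\|\xi\|)$. Also $\|y_i-f(x_0)\|\le\delta+\eta$. Hence $\|g(x_0)-f(x_0)\|=O(\eta)$.

Put $e=e_i$. Differentiating the Gaussian density gives

$$\nabla\langle g,e\rangle(x_0)=\delta^{-1}\,\mathbb E\big[\langle\Gamma(y)-\Gamma(y_i),e\rangle\,\xi\big].$$

By Bessel's inequality and Lemma 8, the norm of this vector is

$$O(\delta^{-1}\cdot\delta^{-1/2}\eta^{-1}\cdot\delta^2\eta^{-d})=O(\eta).$$

Finally, $Dg$ is a Gaussian average of operators of norm at most 1. Two Gaussian densities of covariance $\delta^2I$ whose means are at distance $t$ differ by at most $t/\delta$ in $L_1$. Hence $\|Dg(x)-Dg(x_0)\|\le\|x-x_0\|/\delta$. Since $r'=\eta\delta$, the map $A=(I-ee^{\mathsf T})Dg(x_0)$ is as required. □

### 4.2 Handling One Range of Scales

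Call a map $G$ *good at scale $r$* on $S$ if the following holds for all $h\ge rP^{-3}$. Every $h$-separated $E\subseteq S$ with $\operatorname{diam}E\le r/P$ and $\operatorname{diam}G(E)\le3h$ has at most $(\log P)^{C}$ points. Here $C=C(d)$ is the constant supplied by the next lemma.

**Lemma 10.** *Let $S\subseteq X$ have diameter at most $8r$. For $t=1,\dots,d+1$, let $g_t:S\to\mathbb R^a$. Suppose that $g_t-A_t$ is $O(\eta)$-Lipschitz, where $A_t$ is linear, $\|A_t\|\le1$, and the unit vector $e_t$ is orthogonal to the range of $A_t$. Then there are real functions $\phi_t$ with $|\phi_t|\le r/P$ such that each $g_t+\phi_te_t$ is $(1+O(\eta))$-Lipschitz and $(g_t+\phi_te_t)_t$ is good at scale $r$ on $S$.*

The functions $\phi_t$ are random wrinkles. Their analysis is in Appendix B.

**Lemma 11.** *There is $b=O(1)$ with the following property. Let $S\subseteq X$ have diameter at most $8r$. Let $f$ be a map on $S$ with $b$ blocks, each $L$-Lipschitz, where $1\le L\le2$. Then there is a map $g$, good at scale $r$ on $S$, whose blocks are $(L+O(\eta))$-Lipschitz and which satisfies $\|g-f\|=O(\eta r)$.*

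*Proof.* By scaling the target we may take $L=1$. Apply Lemma 9 to every block. Cover $S$ by balls of radius $r'$, using Lemma 3 with constant $\rho$, and allot $d+1$ blocks to each class. In these blocks, apply Lemma 10 on each ball $B(c,4r')$ of the class. Glue the results by Lemma 4, with $\epsilon=(r/P)/r'=\eta^2$. Every set of diameter at most $r/P$ lies in some $B(c,2r')$, so the result is good. □

### 4.3 Handling All Scales

Each use of Lemma 11 adds $O(\eta)$ to the Lipschitz constant, and there may be far more than $1/\eta$ scales. In the spirit of measured descent [9], we arrange to pay only when the number of nearby points halves.

*Proof of Theorem 2.* Consider the scales $r=P^{-j}$, from above $P^3\operatorname{diam}(X)$ down to below the least distance in $X$. At each scale, cover $X$ by balls of radius $r$ using Lemma 3, and number the classes.

For each residue of $j$ modulo 4 and each class number, we build one map $f$ with $b$ blocks. Start with $f=0$, and treat the scales with this residue in decreasing order. We maintain the following invariant after scale $r$:

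$$\text{for all }x,\text{ each block is }\Big(1+C_1\eta\log\frac{2n}{|B(x,r)|}\Big)\text{-Lipschitz on }B(x,r).\tag{7}$$

For large $n$ this constant is at most $3/2$. Scale $r$ is treated in two steps.

**Reset.** Call $x$ *heavy* if $|B(x,r)|>\frac12|B(x,Pr)|$. No two heavy points are at a distance in $(2r,Pr/2]$. Otherwise their $r$-balls would be disjoint and contained in both $Pr$-balls, and the center of the one with fewer points would not be heavy. So a $2r$-net of the heavy points has disjoint balls $B(c,Pr/4)$.

On each such ball, replace every block $f_t$ by

$$f_t(c)+\theta(f_t-f_t(c)),\qquad\text{where }\theta(y)=(1-22r/\|y\|)_+\,y.$$

The map $\theta$ is nonexpansive and moves points by at most $22r$. Glue by Lemma 4 with $r_c=Pr/16$. This increases each stretch by $O(1/P)$, which is at most $\eta$. By (7) for the previous scale, the new map is constant on $B(c,11r)$. Hence it is constant on $B(x,9r)$ for every heavy $x$.

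**Wrinkle.** On each ball $B(c,4r)$ of the given class, apply Lemma 11. Take $L$ to be the maximum of 1 and the current Lipschitz constants of the blocks on that ball. Glue by Lemma 4 with $\epsilon=O(\eta)$.

We verify (7). Every ball $B(c,4r)$ that meets $B(x,r)$ lies in $B(x,9r)$. If $x$ is heavy, the new constant on $B(x,r)$ is therefore at most $1+O(\eta)$. Otherwise it exceeds the bound (7) for $B(x,P^4r)$ by at most $O(\eta)$, and $|B(x,r)|\le\frac12|B(x,P^4r)|$. In both cases (7) holds if $C_1$ is large enough.

Scale $r$ changes $f$ by $O(r)$, so all later scales together change it by $O(rP^{-4})$. With (7), this bounds by $O(1)$ the final stretch of every pair at a distance in $(rP^{-4},r]$.

Let $F$ be the direct sum of all these maps and the embedding of [2], scaled to be nonexpansive. Then $F$ is $O(1)$-Lipschitz and contracts no distance by more than a factor $P$.

Let $E$ be $h$-separated, with $|E|\ge2$ and $\operatorname{diam}F(E)\le h$. Choose the scale $r$ with $rP^{-3}\le h<rP^{-2}$. Then $\operatorname{diam}E\le Ph\le r/P$, so $E$ lies in a ball $B(c,2r)$ of that scale. The corresponding map was good on this ball after scale $r$, and it has since moved by at most $h$. Thus $|E|\le(\log P)^C=(\log\log n)^{O(1)}$.

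Finally, divide $F$ by a constant to make it nonexpansive. As the target has bounded dimension, this changes the multiplicity by a constant factor. □

## 5 The Growth Threshold

We first give the bounds that hold without a growth condition.

**Theorem 3.**

a. *For every $d$ there are $c,C>0$ with the following property. Let $X$ be Euclidean with $|X|\le n$ and $\dim(X)\le d$, let $\rho$ be positive and 1-Lipschitz on $X$, and let $D\ge C$. Then some nonexpansive $f:X\to\mathbb R^D$ has separation $c(\log\log n)^{-C/D}$ relative to $\rho$.*

b. *There are absolute $c,C>0$ with the following property. For all $D$ and $2\le k\le\sqrt n$, some Euclidean $X$ with $k\le|X|\le n$ and $\dim(X)\le C$ has no nonexpansive map into $\mathbb R^D$ with $k$-separation above $C(\log\log n)^{-c/D^2}$.*

*Proof.* For (b), use Theorem 1 with $R=1$ and the largest even $m$ such that $2^{CDm}\le\log\log\sqrt n$, where $C$ is the constant of that theorem. If there is no such $m\ge m_0$, the claimed bound exceeds 1 for suitable constants, and $k$ collinear points will do.

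For (a), let $F$ be given by Theorem 2, with multiplicity $M$, and take the centers of Lemma 3. Join two centers $c,c'$ if $\rho(c)/\rho(c')\in[\frac14,4]$ and $\|F(c)-F(c')\|\le\rho(c,c')$. The neighbors of $c$ are $\rho(c)/400$-separated, and their images lie in a ball of radius $4\rho(c)$. So this graph has degree $O(M)$ and can be colored with $O(M)$ colors.

By volume, for any $D'\geq 1$ the unit sphere of $\mathbb R^{D'+1}$ contains this many points at mutual distance at least $\beta=\Omega(M^{-1/D'})$. Assign to the centers unit vectors $w_c$ so that adjacent centers get vectors at distance at least $\beta$. For each class of Lemma 3, form the 2-Lipschitz map $\sum_c\chi_cr_cw_c$. Let $f$ be the direct sum of these maps, $F$ and $\rho$. It is $O(1)$-Lipschitz and has dimension $O(D')$.

Let $\rho(x)\ge\rho(y)$ and $\|x-y\|\ge\rho(x)/2$. We may assume that $\rho(y)>\rho(x)/2$ and $\|F(x)-F(y)\|<\rho(x)/2$, since otherwise the pair is already separated. Let $x\in B(c,r_c)$. The map of the class of $c$ sends $x$ to $r_cw_c$. It sends $y$ either to 0 or to a positive multiple of some $w_{c'}$ with $y\in B(c',3r_{c'})$. In the second case $c'\ne c$, and our assumptions make $c'$ adjacent to $c$. In both cases the two values are at distance at least $\beta r_c/2$.

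Rescale $f$ to be nonexpansive, and choose $D'=\Omega(D)$. □

**Theorem 4.** *Fix $k\ge2$ and a nondecreasing $\psi:[1,\infty)\to[1,\infty)$. The following are equivalent.*

a. *For every $d$ there are $D$ and $\sigma>0$ such that every finite Euclidean set with at least $k$ points, doubling dimension at most $d$ and growth $\psi$ at $k$ has a nonexpansive map into $\mathbb R^D$ with $k$-separation $\sigma$.*

b. *There is $\gamma\ge1$ such that $\log\psi(R)\le(2R)^\gamma$ for all $R\ge1$.*

*Under (b) one may take $D=O(\gamma+\log\log\log k)$ and $\sigma=\Omega(1)$, with constants depending only on $d$.*

*Proof.* **(a) implies (b).** Take $D$ and $\sigma\le1$ for the doubling dimension in Theorem 1. Given $R\ge1$, apply that theorem with the least even $m\ge m_0$ for which $CR2^{-m/(2D)}<\sigma$. Then $m=O(D\log(2R/\sigma))$.

The resulting set $X$ cannot have growth $\psi$ at $k$. By property (b) of Theorem 1, the growth bound must fail at a ratio greater than $R$. Hence $|X|>k^{\psi(R)}$, and so $\psi(R)\le1+\log(|X|/k)$. Property (a) of Theorem 1 now gives

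$$\log\psi(R)\le(2R/\sigma)^{O(D^2)},$$

which is (b).

**(b) implies (a).** We apply Theorem 3 inside larger and larger neighborhoods, and reuse the same coordinates.

*The scales.* Let $R_0=1$, let $R_1$ be a large constant, and let $R_{j+1}=R_j^2$ for $j\ge1$. Put $N_j=\lfloor k^{\psi(R_j)}\rfloor$. The growth condition gives $\Delta_{N_j+1}\ge R_j\Delta_k$, where $\Delta_{N_j+1}=\infty$ if $N_j\ge|X|$. Define $\rho_0=\Delta_k$ and

$$\rho_j(x)=R_j\min\Big\{\operatorname{diam}(X),\ \inf_{i\ge j}\frac{\Delta_{N_i+1}(x)}{R_i}\Big\}\qquad(j\ge1).$$

Each $\rho_j$ is 1-Lipschitz, and $\rho_j/R_j$ is nondecreasing in $j\ge0$. For $j\ge1$, the ball $B(x,\rho_j(x)/2)$ has at most $N_j$ points.

*The local maps.* At level $j\ge0$, apply Lemma 3 to $\rho_{j+1}$. Each ball $B(c,4r_c)$ has at most $N_{j+1}$ points, and

$$\log\log N_{j+1}\le\log\log k+(2R_{j+1})^\gamma.$$

Put $\epsilon_j=R_{j+1}^{-1/20}$. For a suitable $D=O(\gamma+\log\log\log k)$, Theorem 3(a) gives a nonexpansive map $G_c:B(c,4r_c)\to\mathbb R^D$ with $G_c(c)=0$ and separation $\Omega(\epsilon_j)$ relative to $\rho_j/100$. These constants do not depend on $R_1$.

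*Combining the levels.* Choose $J$ with $\rho_J>200\operatorname{diam}(X)$ everywhere. For each class number, start with $f_J=f_{J+1}=0$. Obtain $f_j$ from $f_{j+2}$ by gluing in the maps $f_{j+2}(c)+\epsilon_jG_c$ on the balls of level $j$ in that class.

By Lemma 4 the Lipschitz constants satisfy $L_j\le9(L_{j+2}+\epsilon_j)$. So $L_j\le1$ for all $j$ when $R_1$ is large. It follows that $\|f_j(x)-f_{j+2}(x)\|\le\rho_{j+1}(x)$.

Let $f$ be the direct sum of $f_0$ and $f_1$ over all class numbers. It is $O(1)$-Lipschitz and has dimension $O(D)$.

*Separation.* Suppose $\|x-y\|\ge\Delta_k(x,y)/2$. Let $j$ be largest with $\|x-y\|\ge\rho_j(x,y)/200$. Then $\|x-y\|<\rho_{j+1}(x,y)/200$, so both points lie in a ball $B(c,2r_c)$ of level $j$. For the class of $c$,

$$\|f_j(x)-f_j(y)\|=\epsilon_j\|G_c(x)-G_c(y)\|=\Omega\big(R_{j+1}^{-1/10}\rho_j(x,y)\big).$$

For $j\le1$ the map $f_j$ is final. For $j\ge2$, the later steps move the images of $x$ and $y$ by at most

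$$2\rho_{j-1}(x,y)\le2R_j^{-1/2}\rho_j(x,y).$$

Since $R_{j+1}^{-1/10}=R_j^{-1/5}$, this is negligible when $R_1$ is large. As $\rho_j\ge R_j\Delta_k$, in every case $\|f(x)-f(y)\|=\Omega(\Delta_k(x,y))$. Rescale $f$ to be nonexpansive. □

As in Section 4 of [3], one can append $\sqrt\epsilon f$ to the local embedding of [3, Theorem 1]. Its guarantees on distances are kept, up to a constant factor in $\epsilon$. For fixed $d$ and under (b), the result has dimension $O(\epsilon^{-2}\log k+\gamma)$ and keeps distant pairs $\Omega(\sqrt\epsilon)\,\Delta_k(x,y)$ apart. So the loss of $\log^{1+\theta}k$ in [3, Theorem 2] also disappears.

## A Doubling Dimension Analysis

We prove that $\dim(Z)=O(1)$.

**Pieces are separated.** Distinct pieces of $\mathcal G$ are at distance at least $\omega h$.

- The $e_0$ coordinate separates each row from the base and from all columns.
- Columns have displacement of norm at least $\omega$.
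- Distinct rows lie over rectangles at distance at least 1. So do columns over different rectangles.
- Two columns over the same rectangle have labels $y\ne y'$. They differ by at least $\omega h$ in the coordinate indexed by the full word $y$.

**The gadget is doubling.** For a binary $K$, the cone $\{ty:0\le t\le1,\ y\in K\}$ has doubling dimension $O(1)$. Indeed, in a ball of radius $r$ the parameter $t$ ranges over an interval of length at most $2r$. Rounding it to a multiple of $r/100$ leaves $O(1)$ dilates of $K$.

A ball of $\mathcal G$ of radius at most 20 meets the base, $O(1)$ rows, and the columns over $O(1)$ rectangles. Each row lies in a 3-dimensional affine space. The columns over one rectangle lie in the product of the plane and one such cone. For larger balls, note that all of $\mathcal G$ is within distance 2 of the base. Thus $\dim(\mathcal G)=O(1)$.

**The set $Z$ is doubling.** Fix a ball of $Z$ of radius $r$. Call level $j$ *coarse* if $r\le sr_j/4$, and *fine* if $r_j\le r/100$. If $j$ is not coarse, then $r_{j+1}=sr_j/A<4r/A$, so $j+1$ is fine. Hence at most one level is neither coarse nor fine.

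At a coarse level $j$ we have $\omega hr_j>2r$, so all points of the ball use the same piece. The coarse displacements are therefore piecewise affine functions of $z_1$, on an interval of length at most $2r$. Their breakpoints lie in $r_J\mathbb Z$, where $J$ is the last coarse level, and so there is at most one breakpoint. Thus $z$ and the coarse coordinates together range over at most two affine planes.

The remaining non-fine coordinate, if there is one, ranges together with $z$ over a dilate of $\mathcal G$. The fine coordinates have total norm at most $r/25$. Covering the planes and the dilate separately splits the ball into $O(1)$ sets of diameter at most $r/2$. □

## B Random Wrinkle Analysis

We prove Lemma 10.

Let $\mathcal H$ be the set of scales $2^irP^{-3}\le r/P$ with $i\ge0$. Choose an $h$-net $Y_h$ of $S$ for each $h\in\mathcal H$, and let $Y$ be the union of these nets. Then $|Y|\le P^{O(1)}$. Fix an integer $\ell=\Theta(\log P)$ with $\ell\ge|\mathcal H|$ and $\ell\ge1+\log|Y|$.

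Define the pseudometrics

$$\varrho_t(x,y)=\big(\|x-y\|^2-\|A_t(x-y)\|^2\big)^{1/2}=\big\|(I-A_t^{\mathsf T}A_t)^{1/2}(x-y)\big\|.$$

**Partitions.** For each $t$ and each $s\in\mathcal H$, partition $Y$ into clusters of $\varrho_t$-diameter at most $s$. We color the clusters with $\ell$ colors so that clusters of the same color are at $\varrho_t$-distance greater than $w=s/(2\ell)$.

This is the usual ball growing argument (see [11]). Among the available points, pick a center and the least $i\geq 0$ such that its ball of radius $(i+1)w$ has at most twice as many points as its ball of radius $iw$. Then $i<\ell$. Make the inner ball a cluster, postpone the rest of the outer ball to the next color, and repeat. Each color clusters at least half of the remaining points.

**The wrinkles.** Give each cluster $C$, for each $t$ and $s$, an independent uniform coefficient $\xi_{t,s,C}\in[0,1]$. Put

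$$\phi_t(x)=\ell^{-2}\sum_{s\in\mathcal H}\sum_C\xi_{t,s,C}\Big(\frac s{4\ell}-\varrho_t(x,C)\Big)_+.$$

Bumps of the same scale and color have disjoint supports. So $\phi_t$ is 1-Lipschitz for $\varrho_t$, and $|\phi_t|\le r/P$. Since $e_t$ is orthogonal to the range of $A_t$, the map $A_t+\phi_te_t$ is nonexpansive. Hence $G_t=g_t+\phi_te_t$ is $(1+O(\eta))$-Lipschitz for every choice of the coefficients. Write $G=(G_t)_t$.

**Reduction to nets.** Goodness is trivial for $h>r/P$. Rounding $h$ down to $\mathcal H$, it suffices to bound the size of an $h$-separated set $E$ with $h\in\mathcal H$, $\operatorname{diam}E\le r/P$ and $\operatorname{diam}G(E)\le6h$.

Put $M=3\ell$ and $h'=\ell^{3d+5}h$. If $|E|$ exceeds a suitable constant times $M(h'/h)^d$, then $E$ contains $M$ points that are $3h'$-separated. Move them to their nearest points in $Y_h$. This gives an $h'$-separated sequence $x_1,\dots,x_M\in Y_h$ of diameter at most $3r/P$ whose image has diameter $O(h)$. Call this event a *collision*. It remains to show that with positive probability there is no collision.

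**One sequence.** Fix an $h'$-separated sequence in $Y_h$ of diameter at most $3r/P$, and put $s_i=\min_{l<i}\|x_i-x_l\|$. If it can collide at all, then projecting $G_t$ orthogonally to $e_t$ gives

$$\|A_t(x_i-x_l)\|\le O(h)+O(\eta)\|x_i-x_l\|\le\tfrac12\|x_i-x_l\|.$$

Hence $\varrho_t(x_i,x_l)\ge\frac12\|x_i-x_l\|$ for all $t$ and all $i\ne l$.

For each $t$ and each $i\ge2$, consider the cluster containing $x_i$ at the scale $s\in\mathcal H\cap(s_i/8,s_i/4]$. Its bump is supported at $\varrho_t$-distance less than $2s$ from $x_i$, so it vanishes at $x_1,\dots,x_{i-1}$. Its coefficient enters $\phi_t(x_i)$ with a factor of at least $s_i/(32\ell^3)$. In particular, these coefficients are distinct.

Condition on all other coefficients, and reveal these in order of increasing $i$. A collision requires $|\langle G_t(x_i)-G_t(x_1),e_t\rangle|=O(h)$. This confines the newly revealed coefficient to an interval of length $O(\ell^3h/s_i)$. So the sequence collides with probability at most

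$$\prod_{i=2}^M\big(O(\ell^3h/s_i)\big)^{d+1}.$$

**The union bound.** Given $x_1,\dots,x_{i-1}$, there are $O(M(u/h)^d)$ choices of $x_i\in Y_h$ with $u\le s_i<2u$. Summing over $u=h',2h',4h',\dots$ shows that the $i$-th factor has total

$$O(M\ell^{3d+3}h/h')=O(1/\ell)\le\tfrac12.$$

Summing also over $x_1$ and $h$, the probability of any collision is at most $\ell\,|Y|\,2^{1-M}<1$. Thus some choice of the coefficients makes $G$ good at scale $r$. □
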